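# A Short Proof of the Leave-One-Out Formula for Membership Inference through One Resolvent Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far does a training point pull a classifier's output toward its own label? For ridge-regularized logistic regression in high dimensions, Tan et al. (2023) answer with a formula. The output on a training point is asymptotically a proximal operator applied to the leave-one-out output, with a parameter taken from a system of fixed point equations. We give a short and complete proof under the same hypothesis. We first observe that the formula is exact at every sample size if the parameter is allowed to be random. We then identify the limit of that parameter using one resolvent estimate and the monotonicity of a scalar function. The conclusion holds for all training points at once and requires no bounds on the spectrum of the feature covariance.

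## 1 INTRODUCTION

Membership inference attacks succeed because a model responds differently to its training points than to new ones. Computing the advantage of the best attack requires the distribution of the model's output in both cases. A new point is independent of the model, so most of the work concerns the training points.

Tan et al. (2023) base their study of privacy and overparameterization on a theorem that converts one case into the other. Its hypothesis is that the asymptotic description of logistic regression due to Salehi et al. (2019) holds. Their derivation moves one training point into the regularizer, applies that description again to the modified problem, and evaluates the resulting equivalent estimator at the training point.

This last step needs more than the description supplies. The description controls averages over the coordinates of a vector whose length is of order $\sqrt p$. A whitened training point has length about $1$. Adding it to the vector leaves the limiting coordinate distribution and second moments unchanged, but shifts the output by a constant, which is the size of the effect to be computed.

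Does a complete proof then require heavier machinery? We show that linear algebra and standard Gaussian tail bounds suffice. The proof has three parts:

1. Subtracting two optimality conditions gives an **exact proximal identity** with a random parameter.
2. **One resolvent estimate**, used twice, shows that this parameter is nearly the same for all training points and that it nearly solves a scalar equation.
3. That equation involves a **convex combination of two increasing functions**, which pins the parameter to the claimed value.

**Related Work.** Leave-one-out analysis of high-dimensional M-estimators was developed by El Karoui (2018). It was carried over to logistic regression by Sur et al. (2019), Sur and Candès (2019), and Mai et al. (2019), and Cui (2026) gives a recent treatment for isotropic features. The rigorous versions construct a Newton-type approximation to the estimator, bound its error, and separately analyze the trace of the inverse Hessian.

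The shortest rigorous argument we know for a formula of this type is Proposition 1.1 of Bellec (2025b), which builds on Bellec (2025a) and is extended in Bellec (2026). It uses a formula for the derivative of the estimator with respect to the data and a second-order Stein inequality. It covers general strongly convex penalties, but its proximal parameter is a random trace whose limit must still be found. Zhang et al. (2026) obtain deterministic parameters for non-Gaussian data by a Hamilton–Jacobi interpolation. These works pursue broader goals than ours. For the present theorem, a single lemma with a few lines of proof replaces the Newton approximation or Stein calculus and also yields the equation for the trace.

Several ingredients are borrowed. Averaged Hessians appear in Rahnama Rad and Maleki (2020), and pairing an $\ell_2$ bound on weights with an $\ell_\infty$ bound on cross terms follows El Karoui (2018). The trace identity is a version of a classical random matrix computation (Silverstein and Bai, 1995). Monotonicity in the proximal parameter and the curvature argument of Appendix D have counterparts in Sur et al. (2019). Our contribution is the short route through these ingredients.

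## 2 THE LEAVE-ONE-OUT FORMULA

### 2.1 Setting and Main Result

Let $\rho(z)=\log(1+e^z)$ and $\ell(y,z)=\rho(z)-yz$. The training pairs are independent, with $x_i\sim\mathcal N(0,\Sigma/p)$, $y_i\in\{0,1\}$, and $\Pr(y_i=1\mid x_i)=\rho'(x_i^\top\beta^*)$. The positive definite matrix $\Sigma$ and the vector $\beta^*$ are deterministic. For fixed $\lambda>0$, let

$$
\widehat\beta=\arg\min_{\beta\in\mathbb R^p}\ \frac1n\sum_{j=1}^n\ell(y_j,x_j^\top\beta)+\frac{\lambda}{2p}\|\beta\|^2, \tag{1}
$$

and let $\widehat\beta_{-i}$ be the minimizer when the $i$th summand is deleted. All limits are taken as $p\to\infty$ with $n/p\to\delta\in(0,\infty)$.

**Definition 1 (Proximal operator).** For a convex function $\Omega$, $\operatorname{prox}_\Omega(v)$ is the minimizer of $w\mapsto\Omega(w)+\frac12\|w-v\|^2$.

We abbreviate $\pi_t=\operatorname{prox}_{t\rho}$, so $\pi_t(u)$ is the unique solution $z$ of $z+t\rho'(z)=u$.

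**Theorem 1 (Informal version of Theorem 2).** *Let $\bar\gamma$ be the proximal parameter in the fixed point equations for (1). Then, in probability,*

$$
\max_{i\le n}\Big|x_i^\top\widehat\beta-\operatorname{prox}_{\bar\gamma\ell(y_i,\cdot)}\big(x_i^\top\widehat\beta_{-i}\big)\Big|\to0 .
$$

*The $i$th difference also vanishes when $(x_i,y_i)$ is held fixed and only the other points are random.*

Thus the two random variables are themselves close. This implies the convergence in distribution stated by Tan et al. (2023, Section 2.1 and Appendix C), with the same $\bar\gamma$.

### 2.2 Idea of the Proof

Every Hessian in this problem is the penalty matrix plus a weighted sum of the matrices $x_jx_j^\top$. Inserting a training point changes all $n$ weights, in a way that depends on that point, but the change has bounded Euclidean norm. Lemma 2 handles *every* change of bounded norm at once, so the dependence never has to be tracked.

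Applied to the Hessian averaged between $\widehat\beta_{-i}$ and $\widehat\beta$, the lemma gives the formula with a common random parameter $\hat\gamma$. Applied to the Hessian at $\widehat\beta$, it gives

$$
(1-\omega)\,\nu\hat\gamma+\omega\,h(\hat\gamma)\approx\nu\bar\gamma
$$

for a random $\omega\in[0,1]$, a constant $\nu>0$, and a strictly increasing function $h$. The fixed point equations say that $h(\bar\gamma)=\nu\bar\gamma$. Whatever $\omega$ is, this forces $\hat\gamma\approx\bar\gamma$.

## 3 DISCUSSION

We asked whether the leave-one-out formula needs heavy machinery, and found that one perturbation bound for the inverse Hessian is enough. The hypothesis of Tan et al. enters only through the length of the estimator, its overlap with the ground truth, and two scalar equations. None of these refers to the output on a training point. It would be useful to know whether an equally short argument covers adversarially chosen points, for which the proximal parameter must depend on the point.

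## A Limitations

Like the original theorem, ours concerns Gaussian features, the logistic loss, and the ridge penalty, and takes the fixed point description as its hypothesis. The statement for a fixed training point holds almost surely over that point. Some exception is unavoidable: at $x_i=0$ both outputs vanish, while $\operatorname{prox}_{\bar\gamma\ell(y_i,\cdot)}(0)\neq0$.

## B Background material

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $g\sim\mathcal N(0,I_p)$ is independent of the data, and $Z_1,Z_2$ are independent standard normal variables.

### B.1 The fixed point hypothesis

Tan et al. assume that Theorem 1 of Salehi et al. (2019) holds for the signal $\widetilde\beta^*=\Sigma^{1/2}\beta^*$ and the penalty $\widetilde\Omega(v)=\frac12\|\Sigma^{-1/2}v\|^2$. This provides $\kappa=\lim\|\widetilde\beta^*\|/\sqrt p$ and a solution $(\bar\alpha,\bar\sigma,\bar\gamma,\bar\theta,\bar\tau,\bar r)$ of six equations, with $\bar\sigma,\bar\gamma,\bar\tau,\bar r>0$. Define

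$$
\hat w=\frac{\Sigma^{1/2}\widehat\beta}{\sqrt p},\qquad w^*=\frac{\widetilde\beta^*}{\sqrt p},\qquad \nu=\frac1{\bar\sigma\bar\tau},\qquad P=\Big(I+\frac\lambda\nu\Sigma^{-1}\Big)^{-1},
$$

$$
f_t(u)=\frac{t\rho''(\pi_t(u))}{1+t\rho''(\pi_t(u))},\qquad h(t)=\mathbb E\big[2\rho'(-\kappa Z_1)\,f_t(\kappa\bar\alpha Z_1+\bar\sigma Z_2)\big].
$$

Note that $0\preceq P\preceq I$. We need only the following part of their hypothesis.

**Assumption 1.**

(a) $\|w^*\|\to\kappa$ and, in probability, $\hat w^\top w^*\to\kappa^2\bar\alpha$ and $\|\hat w\|^2\to R^2:=\kappa^2\bar\alpha^2+\bar\sigma^2$.

(b) $\frac1n\operatorname{tr}P\to\nu\bar\gamma$ and $h(\bar\gamma)=\nu\bar\gamma$.

To check that their hypothesis contains this, note that $P$ is the matrix of $\operatorname{prox}_{\lambda\bar\sigma\bar\tau\widetilde\Omega}$. With $\Gamma=\nu^{-1}P(\bar\theta\widetilde\beta^*+\bar r g/\sqrt\delta)$, the first three equations state that

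$$
\frac{\Gamma^\top\widetilde\beta^*}{p}\to\kappa^2\bar\alpha,\qquad \frac{g^\top\Gamma}{\bar r\sqrt\delta\,p}\to\bar\gamma,\qquad \frac{\|\Gamma\|^2}{p}\to R^2 .
$$

The assumed conclusion is that, for locally Lipschitz $\Psi$, the average $\frac1p\sum_j\Psi(v_j,\widetilde\beta^*_j)$ has the same limit for $v=\Sigma^{1/2}\widehat\beta$ as for $v=\Gamma$. The choices $\Psi(s,t)=st$ and $\Psi(s,t)=s^2$ give (a). The middle quantity above has mean $\operatorname{tr}P/(\nu\delta p)$ and variance $O(1/p)$, which gives the first half of (b). The sixth equation is

$$
1-\nu\bar\gamma=\mathbb E\bigg[\frac{2\rho'(-\kappa Z_1)}{1+\bar\gamma\rho''(\pi_{\bar\gamma}(\kappa\bar\alpha Z_1+\bar\sigma Z_2))}\bigg].
$$

Since $\mathbb E[2\rho'(-\kappa Z_1)]=1$, this is the second half of (b).

### B.2 Gaussian tail bounds

We use two standard facts.

**(T1)** There is an absolute constant $c>0$ such that, for a fixed vector $v$, a fixed matrix $N$, and $t\ge1$, each of the events $|v^\top g|>t\|v\|$ and $|g^\top Ng-\operatorname{tr}N|>t\|N\|_F$ has probability at most $2e^{-ct}$ (Rudelson and Vershynin, 2013).

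**(T2)** Let $W$ be an $m\times k$ matrix of independent standard normal entries and let $t>0$. Each of the events $\|W\|>\sqrt m+\sqrt k+t$ and $\min_{\|v\|=1}\|Wv\|<\sqrt m-\sqrt k-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

## C Formal version of Theorem 1 and proof

**Theorem 2.** *Suppose that Assumption 1 holds, and let*

$$
\Delta_i=\Big|x_i^\top\widehat\beta-\operatorname{prox}_{\bar\gamma\ell(y_i,\cdot)}\big(x_i^\top\widehat\beta_{-i}\big)\Big| .
$$

*Then*

*(a) $\max_{i\le n}\Delta_i\to0$ in probability;*

*(b) for each fixed $i$ and $\eta>0$, $\Pr(\Delta_i>\eta\mid x_i,y_i)\to0$ almost surely.*

Below, $n$ is large and $\varepsilon=n^{-1/2}\log n$. The constants $c,C>0$ and those in $O(\cdot)$ are deterministic and do not depend on $n$ or on sample indices. We use that $0<\rho'<1$ and that $\rho''=\rho'(1-\rho')$ is 1-Lipschitz.

### C.1 Whitening and stability

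Let $s_i=1-2y_i$ and $a_i=s_i\sqrt p\,\Sigma^{-1/2}x_i$, and let $A$ have rows $a_i^\top$. The $a_i$ are i.i.d. Each is a standard Gaussian vector up to sign, and the signs do not affect the events in (T1) or (T2). Summing over the two labels shows that $a_i$ has density $a\mapsto2\rho'(-a^\top w^*)$ with respect to $\mathcal N(0,I_p)$.

Put $K=n\lambda\Sigma^{-1}$. For a set $S$ of indices, let $w_S$ minimize

$$
F_S(w)=\sum_{j\notin S}\rho(a_j^\top w)+\tfrac12w^\top Kw .
$$

Since $\ell(y_i,z)=\rho(s_iz)$, we have $w_\emptyset=\hat w$ and $w_i=\Sigma^{1/2}\widehat\beta_{-i}/\sqrt p$. Also $\operatorname{prox}_{t\ell(y_i,\cdot)}(u)=s_i\pi_t(s_iu)$, so

$$
\Delta_i=|z_i-\pi_{\bar\gamma}(u_i)|,\qquad\text{where } z_i=a_i^\top\hat w,\quad u_i=a_i^\top w_i .
$$

**Lemma 1.** *With probability at least $1-e^{-cn}$, we have $\|A\|\le C\sqrt n$ and $\nabla^2F_S(w)\succeq cnI$ for all $|S|\le2$ and $\|w\|\le R+3$.*

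The first bound is (T2). When $\|\Sigma\|$ is bounded, the second is immediate from $\nabla^2F_S\succeq K$. Appendix D proves it for arbitrary $\Sigma$.

On this event, for all sets $S,T$ of size at most two,

$$
\|w_T\|\le R+2\quad\Longrightarrow\quad\|w_S-w_T\|=O(n^{-1/2}). \tag{2}
$$

Indeed, $F_S$ and $F_T$ differ in at most four summands, so $\|\nabla F_S(w_T)\|\le4\|A\|$. By Lemma 1, $F_S$ then exceeds $F_S(w_T)$ on the sphere of radius $9\|A\|/(cn)$ about $w_T$. By convexity, its minimizer lies inside that sphere.

### C.2 The resolvent estimate

For weights $d\in[0,1]^n$, write $H(d)=K+A^\top\operatorname{diag}(d)A$. Let $d^i_j=\rho''(a_j^\top w_i)$ for $j\ne i$ and $d^i_i=0$. Then

$$
B_i=H(d^i)^{-1}=\nabla^2F_i(w_i)^{-1}
$$

depends only on the points other than $i$. Apply (T1) conditionally on those points and take a union bound. With probability $1-O(n^{-2})$, for all $i\neq j$ and $M\in\{I,P\}$,

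$$
|a_j^\top B_ia_i|\le C\|B_ia_j\|\log n,\qquad |a_i^\top MB_ia_i-\operatorname{tr}(MB_i)|\le C\|B_i\|_F\log n. \tag{3}
$$

Let $\mathcal E$ be the event on which (3) and the bounds of Lemma 1 hold, so $\Pr(\mathcal E^c)=O(n^{-2})$.

From here through equation (8), we argue deterministically on $\mathcal E\cap\{\|\hat w\|\le R+2\}$, whose probability tends to one. On this event, (2) and Lemma 1 give $\|B_i\|=O(1/n)$. Both right-hand sides in (3) are therefore $O(\varepsilon)$.

**Lemma 2.** *Let $d\in[0,1]^n$, which may depend on the whole sample, satisfy $\|d-d^i\|=O(1)$ and $H(d)\succeq cnI$. Then, for $G=H(d)^{-1}$ and $M\in\{I,P\}$,*

$$
\operatorname{tr}(MG)=\operatorname{tr}(MB_i)+O(\varepsilon),\qquad (1+d_i\operatorname{tr}B_i)\,a_i^\top MGa_i=\operatorname{tr}(MB_i)+O(\varepsilon).
$$

*Proof.* With $D=\operatorname{diag}(d^i-d)$, the resolvent identity reads

$$
G-B_i=(GA^\top)\,D\,(AB_i). \tag{4}
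$$

The outer factors have norm $O(n^{-1/2})$ and $\|D\|_F=O(1)$, so $\|G-B_i\|_F=O(1/n)$. Since $\|M\|_F\le\sqrt p$, the first claim follows.

Let $e_i$ be the $i$th coordinate vector. By (3), every entry of $AB_ia_i-(\operatorname{tr}B_i)e_i$ is $O(\varepsilon)$. Hence $DAB_ia_i$ equals $-d_i(\operatorname{tr}B_i)e_i$ plus a vector of *Euclidean* norm $O(\varepsilon)$. The row vector $a_i^\top MGA^\top$ has norm $O(1)$, so (4) gives

$$
a_i^\top MGa_i-a_i^\top MB_ia_i=-d_i(\operatorname{tr}B_i)\,a_i^\top MGa_i+O(\varepsilon).
$$

The second claim now follows from (3). ∎

### C.3 An exact proximal identity

Fix $i$. We use two weight vectors. The first is $\hat d_j=\rho''(z_j)$, which gives the Hessian at $\hat w$. The second has $\bar d_i=0$ and

$$
\bar d_j=\int_0^1\rho''\big(a_j^\top(w_i+t(\hat w-w_i))\big)\,dt\qquad(j\neq i).
$$

Both lie within distance $1+\|A(\hat w-w_i)\|=O(1)$ of $d^i$, by (2). Both satisfy $H(d)\succeq cnI$, by Lemma 1. Thus Lemma 2 applies to both.

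The optimality conditions for $\hat w$ and $w_i$ give

$$
H(\bar d)(\hat w-w_i)=\nabla F_i(\hat w)-\nabla F_i(w_i)=-\rho'(z_i)\,a_i .
$$

Multiplying by $a_i^\top H(\bar d)^{-1}$ yields $z_i+\gamma_i\rho'(z_i)=u_i$, or

$$
z_i=\pi_{\gamma_i}(u_i),\qquad\text{where }\gamma_i=a_i^\top H(\bar d)^{-1}a_i . \tag{5}
$$

The map $z\mapsto z+\bar\gamma\rho'(z)$ has slope at least one, and its values at $z_i$ and $\pi_{\bar\gamma}(u_i)$ differ by $(\bar\gamma-\gamma_i)\rho'(z_i)$. Therefore

$$
\Delta_i\le|\gamma_i-\bar\gamma| . \tag{6}
$$

Set $\hat G=H(\hat d)^{-1}$ and $\hat\gamma=\operatorname{tr}\hat G$. Lemma 2 with $M=I$, applied to $\bar d$ and then to $\hat d$, gives

$$
\gamma_i=\operatorname{tr}B_i+O(\varepsilon)=\hat\gamma+O(\varepsilon)\qquad\text{for all } i. \tag{7}
$$

It remains to show that $\hat\gamma\to\bar\gamma$.

### C.4 Identifying the parameter

**A trace identity.** Let $\omega=\operatorname{tr}(P\hat G)/\hat\gamma\in[0,1]$. Apply both parts of Lemma 2 with $d=\hat d$ and $M=P$. Together with (7) and $a_i^\top P\hat Ga_i=O(1)$, they give

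$$
(1+\hat d_i\gamma_i)\,a_i^\top P\hat Ga_i=\omega\gamma_i+O(\varepsilon).
$$

By (5) and the definition of $f_t$, this implies $\hat d_i\,a_i^\top P\hat Ga_i=\omega f_{\gamma_i}(u_i)+O(\varepsilon)$. Now expand

$$
\operatorname{tr}P=\operatorname{tr}\big(P\hat GH(\hat d)\big)=\operatorname{tr}(KP\hat G)+\sum_i\hat d_i\,a_i^\top P\hat Ga_i .
$$

The definition of $P$ gives $KP=n\nu(I-P)$, so the first term on the right is $n\nu(1-\omega)\hat\gamma$. Dividing by $n$ and using Assumption 1(b), we obtain

$$
(1-\omega)\,\nu\hat\gamma+\omega\cdot\frac1n\sum_{i=1}^nf_{\gamma_i}(u_i)=\nu\bar\gamma+o(1). \tag{8}
$$

**Monotonicity.** Fix $u$. As $t>0$ increases, the solution $z=\pi_t(u)$ of $z+t\rho'(z)=u$ strictly decreases. Hence

$$
t\rho''(z)=(u-z)\,(1-\rho'(z))
$$

is a product of two positive, strictly increasing functions of $t$. It follows that $f_t(u)$ and $h(t)$ are strictly increasing in $t$.

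**Averaging.** For each fixed $t>0$, we claim that

$$
\frac1n\sum_{i=1}^nf_t(u_i)\to h(t)\quad\text{in probability.} \tag{9}
$$

Let $v=w_{\{1,2\}}$. For $k=1,2$, the vector $w_k-v$ is independent of $a_k$, and its norm tends to zero in probability by (2). So $u_k-a_k^\top v\to0$ in probability.

Given $v$, the variables $f_t(a_1^\top v)$ and $f_t(a_2^\top v)$ are independent. By the density formula in C.1, their common mean is

$$
\mathbb E_g\big[2\rho'(-g^\top w^*)\,f_t(g^\top v)\big].
$$

By (2) and Assumption 1(a), the conditional covariance of $(g^\top w^*,g^\top v)$ converges in probability to that of $(\kappa Z_1,\kappa\bar\alpha Z_1+\bar\sigma Z_2)$. The common mean thus converges in probability to $h(t)$. Since $f_t$ is bounded and Lipschitz,

$$
\mathbb E\big[(f_t(u_1)-h(t))(f_t(u_2)-h(t))\big]\to0 .
$$

The $u_i$ are exchangeable, so (9) holds in $L^2$.

### C.5 Conclusion of the proof

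**Part (a).** Fix $0<\eta<\bar\gamma/2$, and recall that (7) and (8) hold with probability tending to one. If $\hat\gamma\ge\bar\gamma+2\eta$, then (7) gives $\gamma_i\ge\bar\gamma+\eta$ for all $i$. By monotonicity and (9), the left side of (8) is then at least

$$
\min\{\nu(\bar\gamma+\eta),\,h(\bar\gamma+\eta)\}-o_{\Pr}(1).
$$

This minimum is a constant strictly larger than $\nu\bar\gamma=h(\bar\gamma)$. So (8) forces $\Pr(\hat\gamma\ge\bar\gamma+2\eta)\to0$.

Likewise, if $\hat\gamma\le\bar\gamma-2\eta$, the left side of (8) is at most $\max\{\nu(\bar\gamma-\eta),h(\bar\gamma-\eta)\}+o_{\Pr}(1)$, and this maximum is strictly smaller than $\nu\bar\gamma$. Hence $\hat\gamma\to\bar\gamma$ in probability. Part (a) follows from (6) and (7).

**Part (b).** The event $\{\|w_i\|\le R+1,\ |\operatorname{tr}B_i-\bar\gamma|\le\eta/2\}$ is independent of $(x_i,y_i)$. Its probability tends to one by (2), (7), and the convergence of $\hat\gamma$. On its intersection with $\mathcal E$, (2) gives $\|\hat w\|\le R+2$, so (6) and (7) apply and yield $\Delta_i\le\eta/2+O(\varepsilon)$. Therefore

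$$
\Pr(\Delta_i>\eta\mid x_i,y_i)\le o(1)+\Pr(\mathcal E^c\mid x_i,y_i),
$$

where the $o(1)$ is deterministic. The last term has expectation $O(n^{-2})$, which is summable over $p$, so it tends to zero almost surely. ∎

## D Proof of Lemma 1 for arbitrary covariance

This appendix is needed only when $\|\Sigma\|$ is unbounded. We show that the penalty is weak in at most $bn$ directions for some $b<1$, and that the data supply the curvature in those directions.

By Assumption 1(b), $\frac1n\operatorname{tr}P\to h(\bar\gamma)<1$. Choose $b\in(0,1)$ with $b^2>h(\bar\gamma)$. Let $V$ be the span of the eigenvectors of $P$ with eigenvalue greater than $b$. Then $\dim V\le\operatorname{tr}P/b\le bn$ for large $n$. The matrix $K=n\nu(P^{-1}-I)$ preserves $V$ and $V^\perp$, and its eigenvalues on $V^\perp$ are at least $n\nu(1/b-1)$.

Put $\zeta=(1-\sqrt b)/3$. Choose $\xi\in(0,1/2)$ so small that $\sqrt{1-\xi}\ge1-\zeta$ and $\xi\log(e/\xi)\le\zeta^2/4$. There are at most $(e/\xi)^{\xi n}$ sets $J\subseteq\{1,\dots,n\}$ with $|J|\ge(1-\xi)n$. Let $A_J$ consist of the rows of $A$ indexed by $J$. Apply (T2) with $t=\zeta\sqrt n$ to the restriction of $A_J$ to the deterministic subspace $V$, and take a union bound. With probability at least $1-e^{-\zeta^2n/4}$,

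$$
\|A_Jv\|\ge\zeta\sqrt n\,\|v\|\qquad\text{for all such } J\text{ and all } v\in V. \tag{10}
$$

Assume (10) and $\|A\|\le C\sqrt n$, and let $\|w\|\le R+3$ and $|S|\le2$. Since $\|Aw\|^2\le C^2(R+3)^2n$, at most $\xi n/2$ indices satisfy $|a_j^\top w|>L:=C(R+3)\sqrt{2/\xi}$. Removing these indices and $S$ leaves a set $J$ with $|J|\ge(1-\xi)n$ for large $n$.

For $v=v_1+v_2$ with $v_1\in V$ and $v_2\in V^\perp$,

$$
Q:=v^\top\nabla^2F_S(w)\,v\ \ge\ \rho''(L)\,\|A_Jv\|^2+n\nu(1/b-1)\,\|v_2\|^2 .
$$

So $\|A_Jv\|$ and $\sqrt n\,\|v_2\|$ are both $O(\sqrt Q)$. By (10),

$$
\zeta\sqrt n\,\|v_1\|\le\|A_Jv_1\|\le\|A_Jv\|+\|A\|\,\|v_2\|=O(\sqrt Q).
$$

Thus $n\|v\|^2=O(Q)$, which is the required bound $\nabla^2F_S(w)\succeq cnI$. ∎
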